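# Lipschitz Well-posedness of Best Approximation in $L_p$ and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov's exact formula for the Fréchet subdifferential of an infimal convolution assumes Lipschitz approximate well-posedness (LAWP). We determine how far this assumption reaches for best approximation from subspaces of the real space $L_p[0,1]$, $1<p<\infty$. Let $\tau=(1+\sqrt5)/2$. LAWP holds outside a Haar null set for all finite-dimensional subspaces if and only if $p>\tau$, and for all closed subspaces of finite codimension if and only if $p<\tau^2$. Beyond these thresholds we find the sharp Hölder orders. The positive result in finite dimension extends to nonconvex problems. For every $p\ne2$ we also construct a closed subspace whose metric projection has the worst possible Hölder order at every point outside it.

## 1. Infimal convolution problem

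Let $X$ be the real space $L_p[0,1]$, $1<p<\infty$, and put $q=p/(p-1)$. Let $f,g:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Since $p$ is the exponent, we write $u$ for the parameter.

Problem $\mathcal P_{f,g}$: for a given $u\in X$, minimize $f(x)+g(u-x)$ over $x\in X$.

Its optimal value is the infimal convolution $(f\Box g)(u)$.

**Example 1** (*power kernel*). The kernel $g_p(z)=\frac1p\|z\|^p$ gives the $L_p$ version of the Moreau envelope.

**Example 2** (*best approximation*). For a nonempty closed set $S\subset X$, let $\mathcal P_S$ be the problem of minimizing $\|u-x\|$ over $x\in S$. It has the same solutions and minimizing sequences as $\mathcal P_{\psi_S,g_p}$, where $\psi_S$ equals $0$ on $S$ and $+\infty$ elsewhere.

If $S=Y$ is a closed subspace, uniform convexity gives a unique solution $P_Yu$. It depends continuously on $u$, and every minimizing sequence converges to it. Thus $\mathcal P_Y$ is everywhere well-posed in the senses of Tykhonov and Hadamard.

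## 2. Well-posedness

Suppose that $\mathcal P_{f,g}$ has exactly one solution $x$ at $u$ and that its value is finite near $u$. Following Ivanov [1] (see also Ivanov and Thibault [2]), put
$$\Delta_u(u')=\inf\ \liminf_{k\to\infty}\|x_k-x\|,$$
where the infimum runs over the minimizing sequences $(x_k)$ at $u'$. The problem is *Lipschitz approximately well-posed* (LAWP) at $u$ if $\Delta_u(u+h)=O(\|h\|)$ as $h\to0$. We define its *order* at $u$ as the supremum of those $\theta\in[0,1]$ for which $\Delta_u(u+h)=O(\|h\|^\theta)$.

For a closed subspace $Y$ we have $\Delta_u(u')=\|P_Yu'-P_Yu\|$. Both notions are then determined by
$$\omega_Y(u,t)=\sup_{\|h\|\le t}\|P_Y(u+h)-P_Yu\|.$$
If $u\in Y$, then $\omega_Y(u,t)\le2t$. The question is what happens outside $Y$.

A subset of $X$ is *Haar null* if it lies in a Borel set all of whose translates are null for one Borel probability measure on $X$. Such sets form a $\sigma$-ideal, which contains the proper closed subspaces and no nonempty open set (Christensen [3]). "Almost every $u$" means every $u$ outside a Haar null set.

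## 3. Subdifferentials

For $\varepsilon\ge0$ and $f(x)$ finite, $\partial^{F,\varepsilon}f(x)$ denotes the set of $x^*\in X^*$ such that
$$\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon .$$
The case $\varepsilon=0$ gives the Fréchet subdifferential $\partial^Ff(x)$. By [1, Theorem 2], if $\mathcal P_{f,g}$ is LAWP at $u$ with solution $x$, then
$$\partial^F(f\Box g)(u)=\partial^Ff(x)\cap\partial^Fg(u-x).\tag{1}$$

The sufficient condition for LAWP in [1, Theorem 3] is based on linear growth. One might hope that uniform convexity and smoothness could replace it, at least for most parameters of a linear problem. The results below show when this is so in $L_p$. Corollary 2 relates them to (1).

## 4. Main results

Put $\tau=(1+\sqrt5)/2$. The exponents $\tau$ and $\tau^2=\tau+1$ are conjugate, and
$$p>\tau\iff q-p<1\iff\frac{p^2}{p+1}>1,\qquad p<\tau^2\iff p-q<1\iff\frac{q+1}{p}>1.$$
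We write $A\asymp B$ if $A/B$ stays between two positive constants. In the theorems these constants may depend on $u$.

**Theorem 1.** *Let $Y\ne\{0\}$ be a finite-dimensional subspace of $X$.*

*(a) Let $f$ be lower semicontinuous and bounded below, with $\emptyset\ne\operatorname{dom}f\subset Y$. For almost every $u$, the problem $\mathcal P_{f,g_p}$ has a unique solution at $u$, and*
$$\Delta_u(u+h)=O(\|h\|^\theta)\quad\text{for all }\theta\in(0,1]\text{ with }\theta<\frac{p^2}{p+1}.$$
*In particular, if $p>\tau$, the problem is LAWP at almost every $u$. So is $\mathcal P_S$ for each nonempty closed $S\subset Y$.*

*(b) If $p\le\tau$, then for almost every $u$ the problem $\mathcal P_Y$ is not LAWP at $u$, and its order at $u$ equals $p^2/(p+1)$.*

Part (b) applies even to approximation by constants.

Holmes and Kripke [4] studied the smoothness of $P_Y$ through second derivatives of the norm, and we claim no novelty for subspaces when $p\ge2$ in (a). Borodin, Druzhinin and Chesnokova [5] showed that for $p\neq2$ no subspace as in Theorem 1 has a globally Lipschitz metric projection. Almost everywhere results in finite-dimensional ambient spaces are due to Asplund [6], Abatzoglou [7], Zajíček [8] and Sjödin [9]. Our use of Alexandrov's theorem follows [6]. We know of no earlier result locating the almost everywhere thresholds in Theorems 1 and 2.

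**Theorem 2.** *(a) Let $Y\subset X$ be a closed subspace of finite codimension. For almost every $u$,*
$$\omega_Y(u,t)=O(t^\theta)\quad\text{for all }\theta\in(0,1]\text{ with }\theta<\frac{q+1}{p}.$$
*In particular, if $p<\tau^2$, then $\mathcal P_Y$ is LAWP at almost every $u$.*

*(b) Let $p\ge\tau^2$ and*
$$Y=\Big\{x\in X:\ \int_0^1x(s)\cos2\pi s\,ds=\int_0^1x(s)\sin2\pi s\,ds=0\Big\}.$$
*Then $\mathcal P_Y$ is LAWP at no point outside $Y$. More precisely, for every $u\notin Y$, as $t\downarrow0$,*
$$\omega_Y(u,t)\asymp\begin{cases}t\,(\log\frac1t)^{1/p},&p=\tau^2,\\[2pt] t^{(q+1)/p},&p>\tau^2.\end{cases}$$

**Remark 1.** The codimension in (b) is the least possible, because the metric projection onto a closed hyperplane through the origin is linear.

**Corollary 1.** *The following are equivalent:*

1. *$\tau<p<\tau^2$, that is, $|p-q|<1$;*
2. *for each closed subspace $Y\subset X$ of finite dimension or finite codimension, $\mathcal P_Y$ is LAWP almost everywhere;*
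3. *for each such subspace, $P_Y$ is Fréchet differentiable almost everywhere.*

The restriction on $Y$ cannot be dropped for any $p\ne2$.

**Theorem 3.** *For each $p\in(1,\infty)\setminus\{2\}$ there is a proper closed subspace $Y\subset X$ such that, for every $u\notin Y$,*
$$\omega_Y(u,t)\asymp t^{\min\{p/2,\,2/p\}}\qquad(t\downarrow0).$$

The upper estimate holds for all closed subspaces and goes back to Björnestål [10]. Theorem 3 shows that a single subspace attains it at every outside point and at every small scale.

**Remark 2.** The theorems give the largest order that is guaranteed almost everywhere in each class of subspaces.

| Class of closed subspaces | Order |
|---|---|
| finite dimension | $\min\{1,\ p^2/(p+1)\}$ |
| finite codimension | $\min\{1,\ (q+1)/p\}$ |
| all | $\min\{p/2,\ 2/p\}$ |

The problem $\mathcal P_Y$ is convex, so it satisfies (1) whether or not it is LAWP. However, LAWP is exactly what makes (1) a consequence of the solution map. To state this, put $K=\{z:P_Yz=0\}$. Call a pair of lower semicontinuous functions $(f,g)$ *adapted to $Y$* if $\operatorname{dom}f=Y$ and $\operatorname{dom}g=K$. Each $u$ has a unique decomposition in $Y+K$, so an adapted problem has the solution map $P_Y$ and the same function $\Delta_u$ as $\mathcal P_Y$.

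**Corollary 2.** *Let $Y\subset X$ be a closed subspace and $u\in X$. Formula (1) holds at $u$ for all pairs adapted to $Y$ if and only if $\mathcal P_Y$ is LAWP at $u$. Otherwise there is an adapted pair for which the right side of (1) contains $0$, while $\partial^{F,\varepsilon}(f\Box g)(u)=\emptyset$ for all $\varepsilon\ge0$.*

In particular, by Theorem 2(b), the hypothesis of [1, Theorem 2] cannot be relaxed in $L_{\tau^2}$ even by the factor $(\log\frac1t)^{1/p}$.

## 5. Proofs

### 5.1. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. For $r>1$ put $J_r(t)=|t|^{r-1}\operatorname{sgn}t$, and let $J_r$ act on functions pointwise. Then $g_p'=J_p$ and $J_q=J_p^{-1}$. We use the elementary estimate
$$|J_r(s)-J_r(t)|\asymp|s-t|\,(|s|+|t|)^{r-2}.\tag{2}$$
Since $|t+v|+|t|\ge\max\{|t|,|v|\}$, it gives
$$|J_r(t+v)-J_r(t)|\le C|v|^\theta|t|^{r-1-\theta}\qquad(1<r\le2,\ \ r-1\le\theta\le1,\ \ t\ne0).\tag{3}$$

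For a closed subspace $Y$, the *residual* $z=u-P_Yu$ is characterized by
$$u-z\in Y,\qquad J_pz\in Y^\perp.\tag{4}$$

We also use a change of density. Let $e=(e_1,\dots,e_m)$ be a basis of a subspace of $L_r[0,1]$, scaled so that $\int|e|^r=1$, where $|\cdot|$ is the Euclidean norm. On $\Omega=\{e\ne0\}$ put
$$d\mu=|e|^r\,ds,\qquad a=e/|e|.\tag{5}$$
Then $\mu$ is a nonatomic probability measure and $|a|=1$. By linear independence, for any measurable weight $\rho$ that is positive almost everywhere there is $c>0$ with
$$\int\rho\,(a\cdot\eta)^2\,d\mu\ge c|\eta|^2\qquad(\eta\in\mathbb R^m).\tag{6}$$

### 5.2. Small values of residuals

For Theorem 1, apply (5) to a basis of $Y$, with $r=p$. The part of $u$ outside $\Omega$ only adds a constant to the objective. Also, the product of a Haar null subset of $L_p(\Omega)$ with $L_p([0,1]\setminus\Omega)$ is Haar null. After the isometry $u\mapsto u/|e|$ we may therefore assume, in Sections 5.2 and 5.3, that
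$$X=L_p(\mu),\qquad Y=\{a\cdot\xi:\xi\in\mathbb R^m\}.$$
In particular, $\|y\|_\infty\le C\|y\|$ on $Y$.

Put $\mu_n(v)=\mu\{|v|\le2^{-n}\}$. Call $u$ *diffuse* if for every $R$ there is $C$ such that
$$\frac{2^{-n}}{Cn}\le\mu_n(u-a\cdot\xi)\le Cn2^{-n}\qquad(n\ge1,\ |\xi|\le R).\tag{7}$$
The set $\mathcal D$ of diffuse functions is invariant under translations by $Y$. Summing over dyadic levels, we obtain for $u\in\mathcal D$
$$\sup_{|\xi|\le R}\int|u-a\cdot\xi|^{-\beta}d\mu<\infty\quad(0\le\beta<1),\qquad\int|u-a\cdot\xi|^{-1}d\mu=\infty\quad(\xi\in\mathbb R^m).\tag{8}$$

The next lemma uses the principle that adding a rough random function regularizes the distribution of values; see Geman and Horowitz [11] and Galeati and Gubinelli [12]. We need two-sided bounds for all $\xi$ at once, and prove them directly.

**Lemma 1.** *The set $\mathcal D$ is Borel, and its complement is Haar null.*

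*Proof.* If $\|v-v'\|_\infty\le2^{-n-1}$, then
$$\mu_{n+1}(v')\le\mu_n(v)\le\mu_{n-1}(v').\tag{9}$$
So it suffices to require (7) for rational $\xi$ and integer $R,C$. Each $\mu_n$ is upper semicontinuous on $X$. Hence $\mathcal D$ is Borel.

Put $\delta_k=2^{-2^k}$ and $N_k=\delta_k^{-5}$. For each $k\ge1$, partition $\Omega$ into sets $A_{kj}$, $1\le j\le N_k$, of equal measure. Let $\gamma_{kj}$ be independent random variables with density proportional to $(1+|t|)^{-p-2}$, and define
$$w_k=k^{-2}\sum_j\gamma_{kj}\mathbf 1_{A_{kj}},\qquad w=\sum_kw_k.$$
Since $\mathbb E\|w_k\|\le Ck^{-2}$, the series almost surely converges absolutely in $X$. We show that for each fixed $u$, almost surely $u+w\in\mathcal D$. The law of $w$ then vanishes on all translates of $X\setminus\mathcal D$.

The density $\chi_k$ of $k^{-2}\gamma_{kj}$ satisfies
$$\chi_k\le Ck^2,\qquad\chi_k(t)\ge c_Mk^{-2p-2}\quad(|t|\le M).\tag{10}$$
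Let $\Xi_k$ be a $\delta_k$-net of the ball $\{|\xi|\le k\}$ with at most $(3k/\delta_k)^m$ points. Fix $\xi\in\Xi_k$ and $1\le n\le2^k$, and put
$$V=\mu_n(u+w-a\cdot\xi),\qquad v=u+w-w_k-a\cdot\xi.$$
Conditionally on $(w_i)_{i\ne k}$, the variable $V$ is a sum of $N_k$ independent variables with values in $[0,1/N_k]$, one for each $A_{kj}$. Its conditional mean is
$$\overline V=\int_\Omega\int_{|v(s)+t|\le2^{-n}}\chi_k(t)\,dt\,d\mu(s).$$
Hoeffding's inequality gives
$$\mathbb P\big(|V-\overline V|>\delta_k^2\big)\le2\exp(-2N_k\delta_k^4)=2\exp(-2/\delta_k).$$
The series $\sum_k2^k(3k/\delta_k)^m\exp(-2/\delta_k)$ converges. By the Borel–Cantelli lemma, almost surely $|V-\overline V|\le\delta_k^2$ for all large $k$ and all these $\xi,n$.

Fix such an outcome with $M_0=\|u\|+\sum\|w_i\|<\infty$, and fix $R$. If $|\xi|\le R+1$, then $|v|\le2(M_0+R+1)$ on a set of measure at least $1/2$. Hence (10) yields
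$$ck^{-2p-2}2^{-n}\le\overline V\le Ck^22^{-n}.$$
Since $\delta_k^2\le\delta_k2^{-n}$, the same bounds hold for $V$ when $k$ is large, with other constants.

Now let $|\xi|\le R$ be arbitrary and let $n$ be large. Take the least $k$ with $2^k\ge n+1$, and a point of $\Xi_k$ within $\delta_k\le2^{-n-1}$ of $\xi$. As $k=O(\log n)$, inequality (9) gives (7) for all large $n$, uniformly in $\xi$. The remaining finitely many $n$ follow from $\mu_{n+1}\le\mu_n\le1$. ∎

### 5.3. Proof of Theorem 1

**(a)** Write $g=g_p$, $J=J_p$ and $\varphi=f\Box g$. By coercivity, solutions exist and stay bounded when the parameter stays bounded. Thus $\varphi$ is finite and locally Lipschitz.

*Step 1: estimates for the kernel.* Let $u\in\mathcal D$ and let $\theta$ be as in the theorem. We claim that, uniformly for $z$ in bounded subsets of $u+Y$,
$$\int|J(z+h)-Jz|\,d\mu\le C\|h\|^\theta\qquad(\|h\|\le1).\tag{11}$$
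For $p\ge2$ this holds with $\theta=1$, by (2) and Hölder's inequality. For $p<2$ we may assume $\theta\ge p-1$, because $p-1<p^2/(p+1)$. By (3) and Hölder's inequality, the left side is at most
$$C\|h\|^\theta\Big(\int|z|^{-\beta}d\mu\Big)^{1-\theta/p},\qquad\beta=\frac{p(\theta+1-p)}{p-\theta}.$$
The condition $\beta<1$ is exactly $\theta<p^2/(p+1)$. So (8) proves (11).

The restriction of $g$ to $u+Y$ has a locally Lipschitz gradient. For $p\ge2$ this follows from (11). For $p<2$, use (3) with $\theta=1$, the bound $\|y\|_\infty\le C\|y\|$, and (8) with $\beta=2-p$.

Fix $z\in u+Y$ and put $D(y)=g(z+y)-g(z)-\langle Jz,y\rangle$. On each bounded subset of $Y$,
$$c\|y\|^2\le D(y)\le C\|y\|^2.\tag{12}$$
The upper bound follows from the preceding paragraph. For the lower bound, integrating (2) gives $D(y)\ge c\int\rho\,y^2d\mu$. Here $\rho=|z|^{p-2}$ if $p\ge2$, and $\rho=(1+|z|)^{p-2}$ if $p<2$. Since $z\ne0$ almost everywhere, (6) applies.

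*Step 2: the exceptional set.* Let $Q$ be the set of $u$ such that, for some integer $j\ge1$,
$$\varphi(u+y)+\varphi(u-y)-2\varphi(u)\ge-j\|y\|^2\qquad(y\in Y,\ \|y\|\le1/j).$$
This is an $F_\sigma$ set.

Let $u\in\mathcal D$. On each ball of $Y$, the function $y\mapsto\varphi(u+y)$ is an infimum of functions $f(x)+g(u+y-x)$ with $x$ in a bounded set. By Step 1, their gradients have a common Lipschitz constant. So on that ball it is the sum of a concave function and a quadratic one.

By Alexandrov's theorem, a concave function on a ball in $\mathbb R^m$ has a second-order expansion almost everywhere. Hence $u+y\in Q$ for Lebesgue almost every $y\in Y$. Thus $\mathcal D\setminus Q$ is null on every coset of $Y$, and a Gaussian measure on $Y$ shows that it is Haar null. By Lemma 1, almost every $u$ lies in $\mathcal D\cap Q$.

*Step 3: quadratic growth.* Fix $u\in\mathcal D\cap Q$ and a solution $x$ at $u$, and put $z=u-x$. Choose $R$ so that all solutions at all $u+h$, $\|h\|\le1$, lie within $R$ of $x$. We have
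$$\varphi(u-y)\le f(x)+g(z-y)=\varphi(u)-\langle Jz,y\rangle+D(-y).$$
Together with $u\in Q$ and (12), this gives
$$\varphi(u+y)\ge\varphi(u)+\langle Jz,y\rangle-C\|y\|^2$$
for small $y\in Y$.

Let $d\in Y$, $\|d\|\le R$, and let $t\in(0,1)$ be small. Use the last estimate with $y=td$, and the inequality $\varphi(u+td)\le f(x+d)+g(z-(1-t)d)$. We obtain
$$\begin{aligned}f(x+d)+g(z-d)-\varphi(u)&\ge D(-d)-D(-(1-t)d)-Ct^2\|d\|^2\\&\ge tD(-d)-Ct^2\|d\|^2,\end{aligned}$$
where the second step uses the convexity of $D$ and $D(0)=0$. Fixing $t$ small enough and using (12), we get
$$f(x+d)+g(z-d)-f(x)-g(z)\ge c\|d\|^2.\tag{13}$$
In particular, the solution at $u$ is unique.

*Step 4: stability.* Let $x+d$ be a solution at $u+h$, $\|h\|\le1$. Then $f(x+d)-f(x)\le g(z+h)-g(z+h-d)$. By (13) and (11),
$$c\|d\|^2\le\int_0^1\langle J(z-td+h)-J(z-td),d\rangle\,dt\le C\|h\|^\theta\|d\|.$$
Hence $\Delta_u(u+h)\le\|d\|\le C\|h\|^\theta$.

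**(b)** Let $p\le\tau$, $u\in\mathcal D$ and $z=u-P_Yu$. We claim that for every nonnegative $H\in X$,
$$\omega_Y(u,\|H\|)\ge c\int\Lambda\,d\mu,\qquad\Lambda=(|z|+H)^{p-1}-|z|^{p-1},\tag{14}$$
with $c$ independent of $H$.

The $2m$ sets $\{\pm a_i\operatorname{sgn}z\ge m^{-1/2}\}$ cover $\Omega$ up to a null set. One of them, say $A$ with index $i$, satisfies $\int_A\Lambda\,d\mu\ge\frac1{2m}\int\Lambda\,d\mu$. Put
$$h=H\mathbf 1_A\operatorname{sgn}z,\qquad d=P_Y(u+h)-P_Yu.$$
By (4), both $Jz$ and $J(z+h-d)$ annihilate $a_i$. Also $|z+h|\ge|z|$. Therefore (3) and (8) give
$$\begin{aligned}m^{-1/2}\int_A\Lambda\,d\mu&\le|\langle J(z+h)-Jz,a_i\rangle|\\&=|\langle J(z+h)-J(z+h-d),a_i\rangle|\\&\le C\|d\|_\infty\int|z|^{p-2}d\mu\le C\|d\|.\end{aligned}$$
This proves (14).

Take $H=2^{-n}\mathbf 1_{\{|z|\le2^{-n}\}}$. By (7),
$$\|H\|\le Cn\,2^{-n(p+1)/p},\qquad\int\Lambda\,d\mu\ge c\,2^{-np}/n.$$
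So the order at $u$ is at most $p^2/(p+1)$. By (a), equality holds almost everywhere.

Finally, suppose that $\mathcal P_Y$ is LAWP at $u$. Replace $H$ by $tH$ in (14), divide by $t$, and let $t\downarrow0$. Fatou's lemma gives $\int|z|^{p-2}H\,d\mu\le C\|H\|$ for all $H\ge0$. Thus $|z|^{p-2}\in L_q(\mu)$. Since $(2-p)q=q-p\ge1$, this contradicts (8). ∎

### 5.4. Proof of Theorem 2

We may assume $Y\ne X$. Apply (5) to a basis $e$ of $Y^\perp$, with $r=q$. Put
$$\Pi u=\int_0^1ue\,ds,\qquad G(\xi)=\frac1q\int|a\cdot\xi|^qd\mu,\qquad T(\xi)=\nabla G(\xi)=\int J_q(a\cdot\xi)\,a\,d\mu.$$
The function $G$ is $C^1$, strictly convex and superlinear, so $T$ is a homeomorphism of $\mathbb R^m$. By (4), the residual of $u$ is
$$z_\xi=J_q(e\cdot\xi),\qquad\xi=T^{-1}(\Pi u).\tag{15}$$
Moreover, $\|z_{\xi'}-z_\xi\|=\|J_q(a\cdot\xi')-J_q(a\cdot\xi)\|_{L_p(\mu)}$.

For $q<2$ the map $T$ need not be locally Lipschitz. We need the following substitute.

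**Lemma 2.** *The map $T$ takes Lebesgue null sets to Lebesgue null sets.*

*Proof.* For $q\ge2$ it is locally Lipschitz. Let $q<2$, and put
$$\phi_\varepsilon(t)=\tfrac1q(t^2+\varepsilon^2)^{q/2},\qquad G_\varepsilon(\xi)=\int\phi_\varepsilon(a\cdot\xi)\,d\mu.$$
Then $0<\phi_\varepsilon''(t)\le|t|^{q-2}$. Let $M$ be the matrix with rows $a(s_1),\dots,a(s_m)$. The integral form of the Cauchy–Binet formula gives
$$0\le\det D^2G_\varepsilon(\xi)\le F(\xi):=\frac1{m!}\int_{\{\det M\ne0\}}(\det M)^2\prod_{i=1}^m|a(s_i)\cdot\xi|^{q-2}\,d\mu^{\otimes m}.$$
Substituting $t=M\xi$ and using $|\det M|\le1$, we find
$$\int_{|\xi|\le R}F(\xi)\,d\xi\le\frac1{m!}\Big(\int_{-R}^R|t|^{q-2}dt\Big)^m<\infty.$$

Let $U$ be bounded and open, and let $b=T(\xi_0)$ with $\xi_0\in U$. The function $G(\xi)-b\cdot\xi$ has a strict minimum at $\xi_0$, and $G_\varepsilon\to G$ locally uniformly. Hence $b\in\nabla G_\varepsilon(U)$ for all small $\varepsilon$. By Fatou's lemma and the area formula,
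$$|T(U)|\le\liminf_{k\to\infty}|\nabla G_{1/k}(U)|\le\int_UF.$$
Since $F$ is locally integrable, the lemma follows. ∎

**(a)** Call $\xi$ *good* if $\int|a\cdot\xi|^{-\beta}d\mu<\infty$ for all $\beta\in(0,1)$. By Fubini's theorem, the remaining $\xi$ form a Borel null set $Z$. By Lemma 2, $T(Z)$ is a Borel null set. Its preimage under the surjection $\Pi$ is Haar null, as a Gaussian measure on a complement of $Y$ shows. So it suffices to treat those $u$ for which $\xi$ in (15) is good.

Put $\xi'=T^{-1}(\Pi(u+h))$. For small $h$ we have $|\xi'-\xi|\le1$. Since $a\cdot\xi\ne0$ almost everywhere, (2) and (6) give
$$(T(\xi')-T(\xi))\cdot(\xi'-\xi)\ge c|\xi'-\xi|^2.$$
Hence $|\xi'-\xi|\le C\|h\|$.

If $q\ge2$, then (2) gives $\|z_{\xi'}-z_\xi\|\le C\|h\|$. If $q<2$, we may assume $\theta\ge q-1$, and (3) gives
$$\|z_{\xi'}-z_\xi\|\le C\|h\|^\theta\Big(\int|a\cdot\xi|^{-(p\theta-q)}d\mu\Big)^{1/p}.$$
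The integral is finite because $p\theta-q<1$. It remains to note that
$$P_Y(u+h)-P_Yu=h-(z_{\xi'}-z_\xi).$$

**(b)** Here $e(s)=(\cos2\pi s,\sin2\pi s)$. By rotation invariance, $T(\xi)=\kappa|\xi|^{q-2}\xi$ for some $\kappa>0$. Let $\zeta(s)=J_q(\cos2\pi s)$. If $\Pi u=\varrho\,(\cos2\pi\alpha,\sin2\pi\alpha)$ with $\varrho\geq0$, then (15) becomes
$$P_Yu=u-\kappa^{-1}\varrho\,\zeta(\cdot-\alpha).\tag{16}$$

For small $t>0$, the sum $|\cos2\pi s|+|\cos2\pi(s+t)|$ is comparable to $t$ plus the distance from $s$ to the zeros of $\cos2\pi s$. The difference of the two cosines is $O(t)$, and its modulus is comparable to $t$ near those zeros. Since $(q-2)p=q-p$, estimate (2) gives
$$\|\zeta(\cdot+t)-\zeta\|^p\asymp t^p\int_0^1(s+t)^{q-p}ds\asymp\begin{cases}t^p\log\frac1t,&p-q=1,\\ t^{q+1},&p-q>1.\end{cases}\tag{17}$$
In both cases $\|\zeta(\cdot+t)-\zeta\|/t\to\infty$.

Let $u\notin Y$, so that $\varrho>0$. A perturbation of norm at most $t$ changes $\varrho$ and $\alpha$ by $O(t)$. Conversely, some such perturbation keeps $\varrho$ fixed and changes $\alpha$ by $ct$. Now (16) and (17) give both bounds. ∎

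### 5.5. Proof of Theorem 3

*Upper bound.* We include the short proof. By (2) and Hölder's inequality, on bounded subsets of $L_r$,
$$\langle J_rv'-J_rv,v'-v\rangle\ge c\|v'-v\|_r^{\max\{r,2\}}.$$
Let $z,z'$ be the residuals of $u,u+h$, where $\|h\|\le1$, and put $E=\langle J_pz'-J_pz,z'-z\rangle$. By (4) and the inequality with $r=q$,
$$E=\langle J_pz'-J_pz,h\rangle\le CE^{1/\max\{q,2\}}\|h\|.$$
So $E\le C\|h\|^{\min\{p,2\}}$. The inequality with $r=p$ now gives $\|z'-z\|\le C\|h\|^{\min\{p/2,2/p\}}$, as required.

*Construction.* We work in the isometric space $L_p[0,\infty)$. The annihilator of $Y$ will carry a mixed $\ell_q$ and weighted $\ell_2$ norm of the kind introduced by Rosenthal [13].

Let $(\gamma_i)$ be independent standard Gaussian variables on $[0,1)$, and put $\kappa=\mathbb E|\gamma_1|^q$. Let $(\sigma_i)_{i\ge1}$ enumerate the positive rationals. For $\xi\in\ell_q$ with $\varrho(\xi):=(\sum\sigma_i^2\xi_i^2)^{1/2}<\infty$, define
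$$w_\xi=\sum_i\sigma_i\xi_i\gamma_i\ \text{ on }[0,1),\qquad w_\xi=\xi_i\ \text{ on }[i,i+1).$$
Then
$$\|w_\xi\|_q^q=\kappa\varrho(\xi)^q+\sum_i|\xi_i|^q.\tag{18}$$
Hence these functions form a nonzero closed subspace $W$ of $L_q$. Let $Y\subset L_p$ be its annihilator, so that $Y^\perp=W$.

For $\xi\ne0$, Gaussian regression gives
$$\int_0^1\gamma_j\,J_qw_\xi\,ds=\kappa\varrho(\xi)^{q-2}\sigma_j\xi_j,\tag{19}$$
and therefore
$$\langle w_\eta,J_qw_\xi\rangle=\kappa\varrho(\xi)^{q-2}\sum_j\sigma_j^2\xi_j\eta_j+\sum_jJ_q(\xi_j)\eta_j.\tag{20}$$

*Lower bound.* Fix $u\notin Y$. By (4), its residual is $z=J_qw_\xi$ with $\xi\ne0$. Put
$$\alpha=\min\{q-1,q/2\},\qquad\beta=\max\{q-1,q/2\}.$$
Then $\alpha<\beta$ and $\alpha/\beta=\min\{p/2,2/p\}$.

Let $\lambda>0$ be small. Since $\xi_i\to0$ and each interval in $(0,\infty)$ of positive length contains infinitely many $\sigma_i$, we can choose $i$ with
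$$\lambda^{q/2}\le\sigma_i\lambda\le2\lambda^{q/2},\qquad|\xi_i|\le\lambda.$$
Obtain $\xi'$ from $\xi$ by adding $\lambda$ to the $i$th coordinate. Put $z'=J_qw_{\xi'}$, $\varrho=\varrho(\xi)$ and $\varrho_1=\varrho(\xi')$. Then $|\varrho_1^2-\varrho^2|\le12\lambda^q$. This bound and (2) give
$$\varrho_1^{q-2}-\varrho^{q-2}=O(\lambda^q),\qquad J_q(\xi_i+\lambda)-J_q(\xi_i)\asymp\lambda^{q-1}.\tag{21}$$

First, $z'-z$ is large in norm. Its restriction to $[i,i+1)$ has norm at least $c\lambda^{q-1}$. Also, by (19) and (21),
$$\int_0^1\gamma_i(z'-z)\,ds=\kappa\sigma_i\lambda\big(\varrho^{q-2}+O(\lambda^q)\big)\ge c\lambda^{q/2}.$$
Thus $\|z'-z\|\ge c\lambda^\alpha$.

Second, $z'-z$ is small modulo $Y$. By (20),
$$\begin{aligned}\langle w_\eta,z'-z\rangle={}&\big[J_q(\xi_i+\lambda)-J_q(\xi_i)+\kappa\varrho_1^{q-2}\sigma_i^2\lambda\big]\eta_i\\&+\kappa(\varrho_1^{q-2}-\varrho^{q-2})\sum_j\sigma_j^2\xi_j\eta_j.\end{aligned}$$
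The square bracket is $O(\lambda^{q-1})$. If $\|w_\eta\|_q\le1$, then (18) shows that the last sum is bounded and that
$$|\eta_i|\le C\min\{1,\sigma_i^{-1}\}\le C\min\{1,\lambda^{1-q/2}\}.$$
By duality, $\operatorname{dist}(z'-z,Y)\le C_0\lambda^\beta$ for a constant $C_0$.

Choose $h\in z'-z+Y$ with $\|h\|\le C_0\lambda^\beta$. By (4), the residual of $u+h$ is $z'$. Hence, for all small $\lambda$,
$$\omega_Y(u,C_0\lambda^\beta)\ge\|z'-z\|-\|h\|\ge c\lambda^\alpha.$$
Setting $t=C_0\lambda^\beta$ finishes the proof. ∎

### 5.6. Proofs of the corollaries

*Proof of Corollary 1.* Clearly 3 implies 2. Theorems 1(b) and 2(b) show that 2 implies 1. Assume 1. For $1<r<2$ and $t\ne0$, Taylor's formula and (3) give
$$\big|J_r(t+v)-J_r(t)-(r-1)|t|^{r-2}v\big|\le C|t|^{r-2}|v|\min\{1,|v/t|\}.\tag{22}$$

Let $Y\neq\{0\}$ be finite-dimensional. In the setting of Section 5.3 with $f=\psi_Y$, take $u\in\mathcal D\cap Q$ with residual $z$. The map $J_p:L_p(\mu)\to L_1(\mu)$ is Fréchet differentiable at $z$. For $p\ge2$ this is standard. For $p<2$ we have $|z|^{p-2}\in L_q(\mu)$ by (8), since $q-p<1$. Differentiability then follows from (22), Hölder's inequality and dominated convergence.

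The increment $d=P_Y(u+h)-P_Yu$ is $O(\|h\|)$. So (4) gives
$$\int|z|^{p-2}(h-d)\,a\,d\mu=o(\|h\|).$$
By (6), this determines $d$ as a bounded linear function of $h$, up to $o(\|h\|)$.

Now let $Y\neq X$ have finite codimension, and let $\xi$ in (15) be good. The map $\xi\mapsto z_\xi$ is differentiable at this point. This is clear for $q\ge2$. For $q<2$ it follows from (22) and dominated convergence, because $p-q<1$ gives $|a\cdot\xi|^{q-2}\in L_p(\mu)$.

Hence $T$ is differentiable at $\xi$, and its derivative is invertible by (6). Its continuous inverse is then differentiable at $\Pi u$. By (15), $P_Y$ is Fréchet differentiable at $u$. ∎

*Proof of Corollary 2.* If $\mathcal P_Y$ is LAWP at $u$, so is every adapted problem, and (1) follows from [1, Theorem 2].

Otherwise put $x=P_Yu$. There are $u_k\to u$ such that $t_k=\|u_k-u\|$ and $r_k=\|P_Yu_k-x\|$ satisfy $t_k/r_k\to0$. Since $P_Y$ is continuous, we may assume that $r_k$ decreases strictly to $0$.

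Interpolate the values $\sqrt{t_k/r_k}$ linearly between the points $r_k$, extend by a constant beyond $r_1$, and multiply by $r$. This gives a continuous function $b$ on $[0,\infty)$ with $b(0)=0$, $b(r)=o(r)$ as $r\downarrow0$, and $b(r_k)=\sqrt{r_kt_k}$. The pair
$$f=\psi_Y-b(\|\cdot-x\|),\qquad g=\psi_K$$
is adapted, and $0\in\partial^Ff(x)\cap\partial^Fg(u-x)$. However,
$$\frac{(f\Box g)(u_k)-(f\Box g)(u)}{\|u_k-u\|}=-\sqrt{r_k/t_k}\to-\infty.$$
So every set $\partial^{F,\varepsilon}(f\Box g)(u)$ is empty. ∎
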